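# The Cotype of the Dual Norm Governs the Double Robustness of Optimal Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much an estimated propensity score can improve matching when the outcome regressions lie in a general Banach space. We assume ignorability, strict overlap, bounded outcomes, and an independently fitted propensity estimate with $L_2$ error $\delta$. If the dual norm has cotype $q$, then for each fixed $\gamma>0$ there are bounded nonnegative weights that estimate the average treatment effect with error $O(n^{-1/2}+n^{\gamma}R\,\delta^{2/q})$, where $R$ is a Rademacher complexity of the unit ball. The weights use neither the outcomes nor the value of $\delta$. The exponent $2/q$ is exact for every infinite-dimensional Banach space, with $q$ the cotype index of its dual. Up to factors $n^{o(1)}$, and in the worst case over feature maps, the better of these weights and inverse propensity weights is minimax among outcome-blind weighting estimators. It is minimax among all estimators when $q=2$ or $\delta\ge R^{q/(2q-2)}$. The weights solve a convex program of exponential size, and we do not give a fast algorithm.

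## 1 Introduction

An observational study can be adjusted in two ways without looking at its outcomes. One can balance the covariates, relying on the structure of the outcome regression. Or one can weight by an estimated propensity score, relying on the accuracy of that estimate. This paper asks what the best weights achieve when they use both.

Kallus [14] showed that many covariate matching methods are *error-dual-norm minimizing* (EDNM): each minimizes the worst-case imbalance over the unit ball of some Banach space. He proved that the resulting bias vanishes under a geometric condition, B-convexity. Later work obtained root-$n$ rates and efficiency when the ball is small, for instance a Donsker class [10, 11, 15]. For a general bounded ball with Rademacher complexity $R$, balancing gives error of order $n^{-1/2}+R$. If the propensity score can be estimated with error $\delta$, double machine learning [5] with a least squares outcome fit gives $n^{-1/2}+\delta\sqrt R$.

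We show that matching, in the sense of nonnegative re-weighting, achieves

$$n^{-1/2}+R\,\delta^{2/q}$$

up to an arbitrarily small power of $n$, under strict overlap and bounded outcomes. Here $q\in[2,\infty]$ is the cotype of the dual norm, and $R$ is maximized over subsamples as in Definition 2. Thus two function classes of equal complexity can respond very differently to the same propensity estimate. When $q=2$ the full factor $\delta$ is gained, and when $q=\infty$ the balancing bound is not improved. For each infinite-dimensional Banach space we prove that the exponent is sharp in the worst case over feature maps. The lower bound covers all outcome-blind weights. It also covers all estimators when $q=2$ or when the propensity estimate is not too accurate.

The product of the two nuisance errors is optimal when nothing else is assumed [1, 13], and several kinds of structure are known to improve on it. The closest precedents for our case $q=2$ are higher-order influence functions [21] and cross-fitted undersmoothing [20]. They obtain products of approximation errors, using linear approximation and conditions on the covariate distribution. Bradic et al. [3] treat approximate sparsity, and Bonvini et al. [2] assume smoothness of regressions on the fitted nuisances. Recent work [8, 9, 12] gives sharp rates in terms of the approximation and stochastic errors of black-box classes. Those quantities do not record the geometry of the norm. Our upper bound needs no basis and no regularity of the covariate distribution.

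The weights come from a change in the EDNM criterion: the worst case over functions is taken after averaging over treatment assignments. We analyze them by hiding the true assignment mechanism among random decoys. Proofs are collected in the supplement.

**Set Up.** The subjects $(X_i,T_i,Y_i(0),Y_i(1))$, $i=1,\dots,n$, are iid with law $P$, and $n\ge2$. We observe the covariates $X_i\in\mathcal X$, the treatment $T_i\in\{0,1\}$, and $Y_i=Y_i(T_i)$. Write $X=(X_i)_{i\le n}$, $T=(T_i)_{i\le n}$, and

$$e(x)=\mathbb P(T_i=1\mid X_i=x),\qquad f_t(x)=\mathbb E[Y_i(t)\mid X_i=x].$$

The estimand is $\tau=\mathbb E[Y_i(1)-Y_i(0)]$, so both groups are re-weighted. We are given a *pilot* propensity score $\pi$. It may be fitted on independent data, and we treat it as fixed. Its error is $\delta=\|e-\pi\|_{L_2(P)}$.

**Assumption 1.** For $t=0,1$, $\mathbb E[Y_i(t)\mid T_i,X_i]=f_t(X_i)$ and $|Y_i(t)|\le1$. Both $e$ and $\pi$ take values in $[\eta,1-\eta]$ for a fixed $\eta\in(0,1/2)$.

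Let $(\mathcal F,\|\cdot\|)$ be a Banach space of measurable functions on $\mathcal X$ with continuous point evaluations. For $z\in\mathbb R^n$ put

$$\langle z,f\rangle=\sum_i z_if(X_i),\qquad \|z\|_*=\sup_{\|f\|\le1}\langle z,f\rangle .$$

We take $\|z\|_*$ to be measurable in $X$.

**Assumption 2.** $\|f_0\|\le1$ and $\|f_1\|\le1$.

We consider estimators

$$\hat\tau_W=\frac1n\sum_i(2T_i-1)W_iY_i .$$

As in [14], the weights are *honest* if $W=W(X,T)$. They may also depend on $\pi$ and $\mathcal F$. We write $\|f\|_{n,p}=(n^{-1}\sum_i|f(X_i)|^p)^{1/p}$.

## 2 Weak EDNM

**Decomposing the Error.** The imbalance of the re-weighted treated group is

$$\mathcal E(W;f)=\frac1n\sum_i(T_iW_i-1)f(X_i).$$

Define $\mathcal E'$ in the same way with $1-T_i$ in place of $T_i$. Then $\hat\tau_W-\tau$ is the sum of $\mathcal E(W;f_1)-\mathcal E'(W;f_0)$ and

$$\frac1n\sum_i(2T_i-1)W_i\{Y_i-f_{T_i}(X_i)\}+\frac1n\sum_i\{f_1(X_i)-f_0(X_i)-\tau\}.$$

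For honest weights in $[0,B]$, each of these averages has centered, uncorrelated terms. Hence

$$\mathbb E|\hat\tau_W-\tau|\le \mathbb E|\mathcal E(W;f_1)|+\mathbb E|\mathcal E'(W;f_0)|+\frac{B+2}{\sqrt n}. \tag{1}$$

By symmetry it suffices to study the treated group.

**The Weak Norm of the Error.** EDNM controls $\sup_{\|f\|\le1}|\mathcal E(W;f)|$. This lets an adversary choose $f$ after seeing $T$. In a rich space, the adversary picks a function that vanishes on the treated subjects and is positive on many controls. No weights can balance that function, even if $e$ is known.

The true regression function does not depend on $T$. We therefore control $\mathbb E_e|\mathcal E(W;f)|$ for each fixed $f$. Here $X$ is held fixed, and under $\mathbb E_e$ the $T_i$ are independent Bernoulli variables with means $e_i$. Two properties of the dual norm will matter. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent random signs.

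**Definition 1.** For $q\in[2,\infty)$, the *cotype constant* $C_q$ is the least number such that

$$\Big(\sum_j\|z_j\|_*^q\Big)^{1/q}\le C_q\Big(\mathbb E_\varepsilon\Big\|\sum_j\varepsilon_jz_j\Big\|_*^2\Big)^{1/2}$$

for all finite sequences $z_j\in\mathbb R^n$. A Banach space has *cotype $q$* if its norm satisfies this inequality with some finite constant.

If $\mathcal F^*$ has cotype $q$, then $C_q$ is bounded uniformly in $n$ and $X$.

**Definition 2.** For $I\subseteq\{1,\dots,n\}$ and $q\in[2,\infty]$, let

$$R(I)=\frac1n\,\mathbb E_\varepsilon\sup_{\|f\|\le1}\sum_{i\in I}\varepsilon_if(X_i),\qquad R_q=\max_{I\ne\emptyset}\Big(\frac n{|I|}\Big)^{1/q}R(I).$$

Thus $R_\infty$ is the usual empirical Rademacher complexity. A bound of the usual form $R(I)\le C|I|^{1-\alpha}/n$, with $\alpha\le1/2$, gives $R_q\le Cn^{-\alpha}$ for every $q$.

**Theorem 1.** *Fix $\eta\in(0,1/2)$, $q\in[2,\infty)$ and $\gamma\in(0,1)$. There are constants $B,C$, depending only on these, with the following property. For every $\mathcal F$, $n$, $X$, and pilot values $\pi\in[\eta,1-\eta]^n$, there is a rule $W:\{0,1\}^n\to[0,B]^n$ such that, for all $e\in[\eta,1-\eta]^n$ and all $f\in\mathcal F$,*

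$$\mathbb E_e|\mathcal E(W;f)|\le C\Big(\frac{\|f\|_{n,4}}{\sqrt n}+n^\gamma C_qR_q\,\|e-\pi\|_{n,2}^{2/q}\,\|f\|\Big), \tag{2}$$

$$\mathbb E_e\,\frac1n\sum_iT_i\Big|W_i-\frac1{\pi_i}\Big|\le C\Big(n^{-\gamma/2}+n^\gamma\|e-\pi\|_{n,2}^{2/q}\Big). \tag{3}$$

**Definition 3.** Given $X,\pi,\mathcal F,\eta,q,\gamma$, a rule is *weak EDNM* if it minimizes the constant $C$ in (2) and (3) among rules with values in $[0,B]^n$. Control weights are defined likewise from $1-T$ and $1-\pi$.

This is a convex problem over a compact set, and we take a measurable selection of its solutions. It does not involve the outcomes or $\delta$.

**Corollary 2.** *Under Assumptions 1 and 2, weak EDNM weights satisfy*

$$\mathbb E|\hat\tau_W-\tau|\le C\big(n^{-1/2}+n^\gamma K_n\delta^{2/q}\big),\qquad K_n=(\mathbb E\,C_q^2R_q^2)^{1/2},$$

*where $C$ depends only on $\eta,q,\gamma$.*

Rounding each weight to a neighboring integer, independently and without bias, adds at most $n^{-1/2}$ to the error. The same rate is therefore achieved by randomized multisubset matching.

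The idea behind Theorem 1 is as follows. By the minimax theorem, we may suppose that $(e,f)$ is drawn from a known prior. Draw about $m=\delta^{-2}$ decoy pairs from that prior. Discard treated subjects at random, in such a way that the log propensity errors of the decoys are added to the true one. After centering, the sum is still of constant size, since $\sqrt m\,\delta=1$.

Now balance the thinned sample. Its law is essentially symmetric in the true pair and the decoys, so the imbalance in the true $f$ is an average of the imbalances in $m$ independent functions. Cotype $q$ of the dual norm makes the centered average of these functions have norm about $m^{-1/q}=\delta^{2/q}$. The argument is related in spirit to generalization bounds that hide a sample among ghost copies [23].

### 2.1 The Function Spaces of Existing Methods

**Nearest-Neighbor Matching.** This method is EDNM for Lipschitz functions [14]. Let $\mathcal X$ be a separable metric space of diameter at most one, and let $\|f\|$ be the larger of $\sup|f|$ and the Lipschitz constant. After adding a base point at distance one from all others, $\|\cdot\|_*$ is a transportation norm on at most $n+1$ points. Such a norm embeds linearly in $L_1$ with distortion $O(\log n)$ [4, 7]. Since $L_1$ has cotype 2, we have $C_2=O(\log n)$ on every such space.

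If the covering numbers at radius $\rho$ are $O(\rho^{-d})$ with $d>2$, the multiscale partition argument of [6] gives $R(I)=O(|I|^{1-1/d}/n)$. For every covariate distribution, Corollary 2 then gives error

$$O\big(n^{-1/2}+n^{\gamma-1/d}\,\delta\log n\big).$$

The corresponding second term is $n^{-1/d}$ for nearest-neighbor matching and $n^{-1/(d+2)}\delta$ for double machine learning.

**Smoother Functions.** Let $\mathcal F$ be the Hölder space of noninteger order $s<d/2$ on $[0,1]^d$. Wavelet expansions show that it is isomorphic to a quotient of $\ell_\infty$ [18], so its dual has cotype 2. Entropy bounds give $R(I)=O(|I|^{1-s/d}/n)$ [24]. The error is $O(n^{-1/2}+n^{\gamma-s/d}\delta)$, again for every covariate distribution.

**Kernel Matching.** In a reproducing kernel Hilbert space, $C_2\le1$. The full factor $\delta$ is gained, whether or not the kernel is bounded.

**Mean Matching.** Let $f(x)=\theta^\top\phi(x)$, normed by $\|\theta\|_r$ with $1<r\le2$. The dual is a subspace of $\ell_q$, where $1/q+1/r=1$, and so has cotype $q$. The gain is $\delta^{2-2/r}$. It disappears as $r\downarrow1$, which is the case of balancing the largest mean difference [26].

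### 2.2 Efficiency

A regression adjustment that is merely consistent yields asymptotic normality.

**Corollary 3.** *Fix $P$, and suppose that Assumptions 1 and 2 hold with pilots $\pi_n$ of error $\delta_n$. Let $g_0,g_1$ be nonrandom functions, depending on $n$, with $|g_t|\le1$, $\|g_t\|\le1$ and $\|g_t-f_t\|_{L_2(P)}\to0$. Suppose that $n^\gamma\delta_n^{2/q}(1+\sqrt nK_n)\to0$. With weak EDNM weights, the estimator*

$$\frac1n\sum_i\big[g_1(X_i)-g_0(X_i)+(2T_i-1)W_i\{Y_i-g_{T_i}(X_i)\}\big]$$

*is asymptotically linear with the efficient influence function of the nonparametric model,*

$$f_1-f_0-\tau+\frac{T(Y-f_1)}{e}-\frac{(1-T)(Y-f_0)}{1-e}.$$

The unit ball need not be Donsker, and no rate is required of $g_0,g_1$.

## 3 Optimality

**Every Banach Space.** Fix an infinite-dimensional Banach space $\mathbb B$. Let $q\in[2,\infty]$ be the *cotype index* of $\mathbb B^*$, the infimum of its cotypes, and let $1/q+1/r=1$. A feature map $\phi:\mathcal X\to\mathbb B^*$ defines the function space $\mathcal F=\{x\mapsto\phi(x)(v):v\in\mathbb B\}$, with the quotient norm.

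For $\alpha,\beta\in[0,1/2]$, let

$$H_n=\sup_{\mathcal X,\phi,\pi}\ \inf_{W\text{ honest}}\ \sup_P\ \mathbb E|\hat\tau_W-\tau| .$$

The weights may be any real numbers. The law $P$ ranges over those satisfying Assumptions 1 and 2 together with

$$(\mathbb E R_q^2)^{1/2}\le n^{-\alpha},\qquad \delta\le n^{-\beta}.$$

Let $M_n\le H_n$ be the same quantity with the infimum taken over all estimators.

**Theorem 4.** *For every infinite-dimensional $\mathbb B$ and all $\alpha,\beta\in[0,1/2]$,*

$$H_n=n^{-\min\{1/2,\ \max(\alpha+2\beta/q,\ \beta)\}+o(1)},$$

$$M_n\ge n^{-\min\{1/2,\ \max(\alpha+2\beta/q,\ \beta+\alpha r/2)\}-o(1)}.$$

*In particular, if $q=2$ or $\beta\le\alpha r/2$, both risks equal $n^{-\min\{1/2,\ \alpha+2\beta/q\}+o(1)}$.*

Weak EDNM approaches the exponent $\alpha+2\beta/q$, and inverse weighting by the pilot attains the exponent $\beta$. Both use bounded nonnegative weights, so negative weights do not improve the exponent.

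When $\beta\le1/4$, the theorem says that an estimator with error $n^{-1/2+o(1)}$ exists if and only if $\alpha+2\beta/q\ge1/2$. Indeed, if that inequality fails, then $\beta+\alpha r/2<\beta(2-r)+r/4\le1/2$.

The theorem also gives B-convexity a second role. A B-convex space has a dual of finite cotype [16, Ch. 9], so it always gains a positive power of $\delta$. The exact condition for this gain is finite cotype of the dual. That condition is weaker, as $\mathbb B=\ell_\infty$ shows.

**A Fixed Function Space.** In the standard cases with $q=2$, no supremum over feature maps is needed.

**Theorem 5.** *Fix $\mathcal F$, $\alpha\in(0,1/2)$ and constants $c,C>0$. Suppose that $C_2\le C\log n$ and $R(I)\le C|I|^{1-\alpha}/n$ for all samples. Suppose also that, for every $N$, there are $N$ points on which the unit ball realizes every vector in $[-cN^{-\alpha},cN^{-\alpha}]^N$. Let $\pi\equiv1/2$ and $\beta\in[0,1/2]$. Over all laws satisfying Assumptions 1 and 2 and $\delta\le n^{-\beta}$, the minimax mean absolute error among all estimators is*

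$$n^{-\min\{1/2,\ \alpha+\beta\}+o(1)}.$$

This covers the Hölder spaces above, with $\alpha=s/d$. It also covers Lipschitz functions on metric spaces whose covering numbers are of exact order $\rho^{-d}$ with $d>2$, with $\alpha=1/d$. Covariate distributions are unrestricted here, and those used in the lower bound are discrete.

## 4 Conclusion

The Banach space behind a matching method determines which functions are balanced. We have shown that it also determines, through the cotype of its dual, the worst-case value of a propensity estimate to honest weighting.

Three questions remain open. We do not know whether the factor $n^\gamma$ can be removed. We do not know when weights with these guarantees can be computed in polynomial time. Finally, for $q>2$ and $\beta>\alpha r/2$, our bounds do not in general determine the rate of estimators that use the outcomes nonlinearly.

# Supplementary Material

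**Proofs**

We use the following published results.

- **(F1)** If $E$ has dimension at most $n$ and $E^*$ has cotype $q$ constant $C_q$, then, with $1/q+1/r=1$,
$$\Big(\mathbb E\Big\|\sum_j\varepsilon_jf_j\Big\|^2\Big)^{1/2}\le\mathsf T\Big(\sum_j\|f_j\|^r\Big)^{1/r}\quad\text{for all }f_j\in E,$$
where $\mathsf T\le C\log(n+1)\,C_q$ and $C$ is absolute. This is type–cotype duality combined with Pisier's bound on the $K$-convexity constant [19, Chs. 9 and 14].
- **(F2)** For $1\le q<\infty$, the $L_q$ norm of $\|\sum_j\varepsilon_jz_j\|$ is at most a constant depending only on $q$ times its mean (Kahane's inequality) [16, Thm. 4.7].
- **(F3)** Multiplying the terms of a Rademacher sum by scalars in $[-1,1]$ does not increase the moments of its norm. Moreover, for bounded $S\subset\mathbb R^m$ and $r\ge1$, $\mathbb E\sup_{s\in S}|\sum_j\varepsilon_j|s_j||^r\le2^r\,\mathbb E\sup_{s\in S}|\sum_j\varepsilon_js_j|^r$ [16, Thms. 4.4 and 4.12].
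- **(F4)** If an infinite-dimensional Banach space has cotype index $q\in[2,\infty]$, then for every $N$ there is a linear map $J$ from $\mathbb R^N$ into it with $\|y\|_q\le\|Jy\|\le2\|y\|_q$ [17].

*Proof of Theorem 1.* In this proof, $C$ denotes constants depending only on $\eta,q,\gamma$. Let $1/q+1/r=1$. Identify $f$ with its vector of sample values and give these vectors the quotient norm, which is at most the original norm. The dual of this finite-dimensional space is given by $\|\cdot\|_*$. Let $\mathsf T$ be as in (F1). Put

$$\lambda_0=\log(1/\eta),\qquad L=\lambda_0+6\lambda_0/\gamma,\qquad B=e^{2L}/\eta,$$

and let $\mathcal D(W)=n^{-1}\sum_iT_i|W_i-1/\pi_i|$.

*Step 1: reduction to a finite prior.* The rules form a compact convex set, on which the left sides of (2) and (3) are continuous and convex. By compactness, it suffices to satisfy any finite number of the inequalities. By the minimax theorem, it then suffices to satisfy each nonnegative combination of them. By continuity in $e$, we may assume $e\ne\pi$. A multiplier of (2) can be absorbed into $f$.

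So consider a finite list $(e^j,f^j,t_j)$ with $t_j\ge0$ and $\delta_j=\|e^j-\pi\|_{n,2}>0$. Write $\mathbb E_j=\mathbb E_{e^j}$ and

$$N_j=\mathsf TR_q\|f^j\|+t_j,\qquad A=\sum_jN_j\delta_j^{2/q}.$$

Entries with $N_j=0$ contribute nothing and are dropped. We will find a rule with

$$\sum_j\mathbb E_j\big[|\mathcal E(W;f^j)|+t_j\mathcal D(W)\big]\le C\sum_j\Big(\frac{\|f^j\|_{n,4}}{\sqrt n}+t_jn^{-\gamma/2}\Big)+Cn^{\gamma/q}A\log n. \tag{4}$$

This suffices, by (F1) and the bound $n^{\gamma/q}\log^2n\le Cn^\gamma$.

*Step 2: decoy intensities.* Let $\nu_j=N_j\delta_j^{2/q-2}/A$. Since $(2/q-2)(1-r)=2/q$,

$$\sum_j\nu_j\delta_j^2=1,\qquad \sum_j\nu_j^{1-r}N_j^r=A^r.$$

The numbers $s_i=\sum_j\nu_j(e_i^j-\pi_i)^2$ therefore sum to $n$. Partition the subjects into $I_0=\{i:s_i\le1\}$ and $I_k=\{i:2^{k-1}<s_i\le2^k\}$ for $k\ge1$. At most $C\log n$ classes are nonempty, and $|I_k|\le2^{1-k}n$.

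We build the weights separately on each class. Fix $I=I_k$ and put

$$\kappa=2^{-k}n^{-\gamma},\qquad m_j=\kappa\nu_j,\qquad \lambda_i^j=\log(e_i^j/\pi_i).$$

Then $|\lambda_i^j|\le\lambda_0$, and for $i\in I$,

$$\sum_jm_j(\lambda_i^j)^2\le\frac{n^{-\gamma}}{\eta^2},\qquad \Big(\sum_jm_j^{1-r}N_j^r\Big)^{1/r}=\kappa^{-1/q}A. \tag{5}$$

Let $M_j$ be independent Poisson variables with means $m_j$. Define

$$S_i(M)=\sum_j(M_j-m_j)\lambda_i^j,\qquad \rho_i(M)=\exp\{[S_i(M)]_L-L\},$$

where $[\cdot]_L$ denotes clipping to $[-L,L]$. Thus $\rho_i\in[e^{-2L},1]$.

Take $\theta=\gamma\log n/(2\lambda_0)$. The Poisson moment generating function and (5) give

$$\mathbb Ee^{\pm\theta S_i}\le\exp\{\theta^2e^{\theta\lambda_0}n^{-\gamma}/(2\eta^2)\}\le C.$$

Markov's inequality and a union bound give the first of the following bounds. The second follows from (5).

$$\mathbb P\Big(\max_{i\in I}|S_i|>L-\lambda_0\Big)\le Cn^{-2},\qquad \mathbb E|S_i|\le Cn^{-\gamma/2}. \tag{6}$$

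*Step 3: the rule.* Define a reference law $Q$ for $(M,U)$. Under $Q$, the vector $M$ is as above and, given $M$, the variables $U_i$, $i\in I$, are independent Bernoulli with means $\pi_i\rho_i(M)$. Put

$$\xi_i=\frac{U_i}{\pi_i\rho_i(M)}-1,\qquad u_i(U)=\mathbb E_Q\Big[\frac1{\pi_i\rho_i(M)}\Bigm|U\Big],\qquad z_i(U)=U_iu_i(U)-1.$$

Set $\xi_i=z_i=0$ outside $I$. Then $u_i\in[1,B]$ and $z(U)=\mathbb E_Q[\xi\mid U]$.

Given the actual assignment $T$, generate $U$ in a different way. Draw $M$ independently of $T$. Keep each treated subject $i\in I$ independently with probability $\rho_i(M)$, and let $U_i$ indicate that $i$ is treated and kept. Define

$$W_i(T)=\mathbb E[U_iu_i(U)\mid T]\in[0,B],$$

where the expectation is over this auxiliary randomization. Since $U_i\le T_i$,

$$T_iW_i(T)-1=\mathbb E[z_i(U)\mid T],\qquad i\in I. \tag{7}$$

*Step 4: the truth acts as one more decoy.* Suppose $T$ is generated from $e^j$. Given $M$, the $U_i$ are independent Bernoulli with means $e_i^j\rho_i(M)$. Outside the exceptional event in (6), no clipping occurs at $M$ or at $M+\mathbf 1_j$, where $\mathbf 1_j$ is the $j$th unit vector. Hence

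$$e_i^j\rho_i(M)=\pi_i\rho_i(M+\mathbf 1_j)\quad\text{for all }i\in I.$$

Poisson variables satisfy $\mathbb E\,g(M+\mathbf 1_j)=\mathbb E[M_jg(M)]/m_j$. Therefore, for every $\Phi\ge0$,

$$\mathbb E_j\Phi(U)\le\mathbb E_Q\Big[\frac{M_j}{m_j}\Phi(U)\Big]+Cn^{-2}\max\Phi. \tag{8}$$

*Step 5: imbalance.* Define

$$Z(M)=\sup_{\|y\|_*\le1}\sum_j\Big(\frac{M_j}{m_j}-1\Big)|\langle y,f^j\rangle|\ \ge0 .$$

For every $M$ and $U$,

$$\sum_j\frac{M_j}{m_j}|\langle z,f^j\rangle|\le\sum_j|\langle z,f^j\rangle|+\|z\|_*Z(M). \tag{9}$$

Under $Q$ and given $M$, the $\xi_i$ are independent and centered, with $|\xi_i|\le B$. Let $f_I$ denote the restriction of $f$ to $I$. Jensen's inequality and a variance calculation give the first bound below. Jensen's inequality, symmetrization, (F3) and (F2) give the second.

$$\mathbb E_Q|\langle z,f^j\rangle|\le B\|f^j_I\|_2,\qquad (\mathbb E_Q\|z\|_*^q)^{1/q}\le CnR(I). \tag{10}$$

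To bound $Z$, let $M'$ be an independent copy of $M$. By Jensen's inequality, replacing $M_j-m_j$ with $M_j-M_j'$ can only increase $\mathbb EZ^r$. Given $M+M'$, these differences are independent, and the $j$th is distributed as a sum of $M_j+M_j'$ independent signs. By (F3) and (F1),

$$\mathbb EZ^r\le2^r\,\mathbb E\Big\|\sum_j\sum_{l=1}^{M_j+M_j'}\varepsilon_{jl}\frac{f^j}{m_j}\Big\|^r\le2^{r+1}\mathsf T^r\sum_jm_j^{1-r}\|f^j\|^r .$$

By (5), $R_q(\mathbb EZ^r)^{1/r}\le4\kappa^{-1/q}A$. Also $R(I)\le2^{(1-k)/q}R_q$. Hölder's inequality and (10) now give

$$n^{-1}\mathbb E_Q[\|z\|_*Z]\le C2^{-k/q}\kappa^{-1/q}A=Cn^{\gamma/q}A.$$

Apply (8) to $\Phi=|\langle z,f^j\rangle|$, which is at most $B\sqrt n\|f^j_I\|_2$. Summing over $j$ and using (9) and (10), we obtain

$$\frac1n\sum_j\mathbb E_j|\langle z,f^j\rangle|\le\frac Cn\sum_j\|f^j_I\|_2+Cn^{\gamma/q}A.$$

By Cauchy–Schwarz, $\|f^j_{I_k}\|_2\le2^{(1-k)/4}\sqrt n\,\|f^j\|_{n,4}$. Summing over $k$ and using (7) bounds the imbalance terms in (4).

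*Step 6: closeness to the pilot.* For $i\in I$ with $T_i=1$,

$$W_i-\frac1{\pi_i}=\mathbb E\Big[U_i\Big(u_i-\frac{e^L}{\pi_i}\Big)\Bigm|T\Big]+\frac{e^L\mathbb E\rho_i-1}{\pi_i}.$$

By (6), the last term is at most $Cn^{-\gamma/2}$ in absolute value. Let $\Phi(U)=n^{-1}\sum_{i\in I}|u_i-e^L/\pi_i|$. Then $\Phi\le B|I|/n$. By Jensen's inequality and (6), $\mathbb E_Q\Phi\le Cn^{-\gamma/2}|I|/n$. So (8) gives

$$\sum_jt_j\mathbb E_j\Phi\le C\frac{|I|}n\Big(n^{-\gamma/2}\sum_jt_j+\mathbb E\Big|\sum_jt_j\Big(\frac{M_j}{m_j}-1\Big)\Big|\Big).$$

The symmetrization in Step 5, applied to scalars, bounds the last expectation by $2\kappa^{-1/q}A$. Since $\kappa^{-1/q}|I|/n\le2n^{\gamma/q}$, summing over the classes completes the proof of (4). $\square$

*Proof of Corollary 2.* Apply (2) conditionally on $X$ in each group, noting that $\|f_t\|_{n,4}\le1$. Since $4/q\le2$, Cauchy–Schwarz and Jensen's inequality give

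$$\mathbb E\big[C_qR_q\|e-\pi\|_{n,2}^{2/q}\big]\le K_n\delta^{2/q}.$$

The result follows from (1). $\square$

*Proof of Corollary 3.* The treated part of the estimator differs from $n^{-1}\sum_i[f_1(X_i)+T_i\{Y_i-f_1(X_i)\}/e(X_i)]$ by

$$\mathcal E(W;f_1-g_1)+\frac1n\sum_iT_i\Big(W_i-\frac1{e(X_i)}\Big)\{Y_i-f_1(X_i)\}.$$

Boundedness and $L_2$ convergence imply $\mathbb E\|f_1-g_1\|_{n,4}\to0$. By (2), the first term is $o_P(n^{-1/2})$.

Given $(X,T)$, the second term is centered with variance at most $Cn^{-1}\{\mathcal D(W)+\|e-\pi\|_{n,2}\}$. By (3), it too is $o_P(n^{-1/2})$. The control part is handled identically. $\square$

**Hard Instances.** The lower bounds use two priors whose low-order moments agree except for one, which is hidden from the data. Mixture bounds for this estimand go back to [22], and moment matching with unknown covariate masses is used in [25]. We combine these devices with Hadamard matrices.

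Fix $\gamma\in(0,1)$ and an integer $\ell\ge6/\gamma$. By linear independence of monomials, there is a polynomial $\chi$ with $|\chi|\le1$ on $[0,1]$ and

$$\int_0^1\chi(t)t^j\,dt=0\quad(j=0,2,3,\dots,\ell),\qquad c_0=\int_0^1\chi(t)t\,dt>0.$$

Let $a,b\in(0,n^{-\gamma}]$ satisfy $ab\ge n^{\gamma-1/2}$. Let $\kappa$ now denote either $\max(a,b)$ or $b$. Let $h$ be the largest power of two not exceeding $\kappa^{-2}$, and put $G=\lceil n^{1+\gamma}/h\rceil$ and $N=Gh$. Then

$$n^{2\gamma}/2\le h\le n,\qquad n^{1+\gamma}\le N\le2n^{1+\gamma}.$$

Let $H$ be an $h\times h$ matrix with entries $\pm1$ and orthogonal rows.

The covariate space consists of the points $x=(c,j)$, with $c\le G$ and $j\le h$, and a twin $x'$ of each. We call $c$ the cell of both $x$ and $x'$. Under the priors $+$ and $-$, draw the following independently:

- for each cell, a uniform column index $k_c\le h$;
- for each cell, a pair $(t_c,u_c)\in[0,1]^2$ with density $1\pm\chi(t)\chi(u)$;
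- for each $x$, a uniform $\omega_x\in[0,1]$ and a sign $\sigma_x$ with $\mathbb E[\sigma_x\mid\omega_x]=\chi(\omega_x)$.

Put $s_x=H_{jk_c}$. For distinct points $x,y$ in the same cell, $\mathbb Es_xs_y=0$. Give $x$ mass $\omega_x/N$ and $x'$ mass $(1-\omega_x)/N$. Set

$$e(x)=\frac{1+bt_c\sigma_xs_x}2,\qquad f_1(x)=\frac{au_cs_x}{1+bt_c\sigma_xs_x}=au_c\frac{s_x-bt_c\sigma_x}{1-b^2t_c^2}. \tag{11}$$

At twins, set $e=1/2$ and $f_1=0$. Let $Y(0)=0$, let $Y(1)\in\{\pm1\}$ have conditional mean $f_1$ and be independent of the treatment given the covariate, and let $\pi\equiv1/2$. For large $n$, Assumption 1 holds, $|e-\pi|\le b$, and $|f_1|\le2a\le1/2$.

**Lemma 6.** *There is $c>0$, depending only on $\gamma$, such that the following holds for all large $n$. If $\kappa=\max(a,b)$, every estimator has mean absolute error at least $c\,ab$ under one of these laws. If $\kappa=b$, the same is true of every honest weighting estimator.*

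*Proof. Separation.* We have $\tau=N^{-1}\sum_x\omega_xf_1(x)$ and $\mathbb E\,\omega_x\sigma_x=c_0$. For any bounded $g$,

$$\mathbb E_+[ug(t)]-\mathbb E_-[ug(t)]=2c_0\int_0^1\chi g .$$

Expanding (11) in $b$ therefore gives, for large $n$,

$$\mathbb E_-\tau-\mathbb E_+\tau=2c_0^3ab+O(ab^3)\ge c_0^3ab. \tag{12}$$

The cells are independent. Within a cell, $\mathbb E(h^{-1}\sum_x\omega_xs_x)^2\le1/h$ by orthogonality. Hence

$$\operatorname{Var}_\pm\tau\le8a^2(h^{-1}+b^2)/G\le16a^2/N=o(a^2b^2). \tag{13}$$

*Typical covariates.* The law of $X$ is the same under both priors. Call $X$ typical if every pair $\{x,x'\}$ contains at most $\ell$ subjects and every cell contains at most $2hn^{-\gamma}$ subjects. By a union bound and Chernoff's inequality, this fails with probability at most

$$N(n/N)^{\ell+1}+Ge^{-n^\gamma/6}=o(1).$$

Condition on a typical $X$. This changes only the laws of the pairs $(\omega_x,\sigma_x)$, and it preserves all the independence above. If $x$ occurs $j\ge2$ times and $x'$ occurs $j'$ times, then

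$$\mathbb E[\sigma_x\mid X]\propto\int_0^1\chi(\omega)\omega^j(1-\omega)^{j'}d\omega=0.$$

Write $s_i=s_{X_i}$ and $\sigma_i=\sigma_{X_i}$, with both zero at twins. For distinct subjects $i,i'$ in one cell,

$$\mathbb E[\sigma_is_is_{i'}\mid X]=0. \tag{14}$$

If $X_i\ne X_{i'}$, this follows from orthogonality. Otherwise it follows from the preceding display.

*All estimators.* Let $\kappa=\max(a,b)$. Consider the reference law under which treatments are fair coins, treated outcomes are fair signs, and control outcomes are zero. Under it, $\xi_i=2T_i-1$ and $Y_i$ are centered, orthogonal, and bounded by one. Given $X$ and $(t_c,u_c)=(t,u)$, the likelihood ratio of cell $c$ is

$$\mathcal L_c(t,u)=\mathbb E\Big[\prod_{i\text{ in cell }c}(1+bt\sigma_is_i\xi_i+aus_iY_i)\Bigm|X\Big].$$

This is a polynomial in $(t,u)$. By (14), its coefficient of $tu$ is zero. Every other monomial of degree at most $\ell$ has the same mean under both priors.

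The homogeneous part of degree $j$ is a sum over sets of $j$ subjects. Its terms are orthogonal under the reference law, and each has $L_2$ norm at most $(a^2+b^2)^{j/2}$. So this part has norm at most

$$(2hn^{-\gamma}\cdot2\kappa^2)^{j/2}\le(4n^{-\gamma})^{j/2}.$$

Summing over $j>\ell$ bounds the total variation distance between the two mixtures in one cell by $Cn^{-3}$. The cells are conditionally independent, and at most $n$ are occupied. The two mixture laws of the whole sample are therefore at distance $o(1)$.

An estimator with error $o(ab)$ under both priors would distinguish them consistently, by (12) and (13). This proves the first claim.

*Honest estimators.* Let $\kappa=b$. Each $t_c$ is uniform under both priors, so $(X,T)$ has the same law under both. Let $p_c$ be the likelihood ratio of the treatments in cell $c$ given $X$, and let $\mu_i^\pm=\mathbb E_\pm[Y_i\mid X,T]$. For a treated subject $i$ in cell $c$,

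$$\mu_i^\pm p_c=\mathbb E_\pm\Big[au_cs_i\prod_{i'\ne i\text{ in cell }c}(1+bt_c\sigma_{i'}s_{i'}\xi_{i'})\Bigm|X\Big].$$

By (14), the coefficient of $u_ct_c$ again vanishes. The monomials $u_ct_c^j$ with $j\le\ell$ and $j\ne1$ have equal means under the two priors. The same orthogonality bound gives $\mathbb E[|\mu_i^+-\mu_i^-|\mid X]\le Cn^{-3}$ for typical $X$. Hence the event $\mathcal G=\{\sum_i|\mu_i^+-\mu_i^-|\le1\}$ has probability tending to one.

An honest estimator here has the form $\sum_{i:T_i=1}w_i(X,T)Y_i$. Let $\mathcal R_\pm$ be its mean absolute error given $(X,T)$ under the two priors. Let $\tau^\pm=\mathbb E_\pm[\tau\mid X,T]$, and let $\bar w$ be the largest $|w_i|$ among treated subjects, or zero if there are none.

Given everything else, each treated outcome takes each of the values $\pm1$ with probability at least $1/4$. Thus $\mathcal R_+\ge\bar w/2$. By Jensen's inequality, $\mathcal R_\pm\ge|\sum_iw_i\mu_i^\pm-\tau^\pm|$. On $\mathcal G$ it follows that

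$$|\tau^+-\tau^-|\le\mathcal R_++\mathcal R_-+\bar w\le3(\mathcal R_++\mathcal R_-).$$

By (12) and (13), $\mathbb E[\mathbf 1_{\mathcal G}|\tau^+-\tau^-|]\ge(c_0^3-o(1))ab$. This proves the second claim. $\square$

*Proof of Theorem 4.* Write $R=n^{-\alpha}$ and $\bar\delta=n^{-\beta}$.

*Upper bound.* Inverse weighting by the pilot has error $O(n^{-1/2}+\bar\delta)$.

If $q<\infty$, apply Corollary 2 with any $q'>q$. Then $C_{q'}$ is bounded in terms of $\mathbb B$ and $q'$, and $R_{q'}\le R_q$. Let $q'\downarrow q$ and $\gamma\downarrow0$.

If $q=\infty$, John's theorem gives $C_2\le\sqrt n$. Combined with $\max_j\|z_j\|_*\le\mathbb E\|\sum_j\varepsilon_jz_j\|_*$, this gives $C_{q'}\le n^{1/q'}$ for finite $q'$. Also $R_{q'}\le n^{1/q'}R_\infty$. Apply Corollary 2 and let $q'\to\infty$ and $\gamma\downarrow0$.

*The parametric lower bound.* Take a one-point covariate space with $\|\phi\|=n^{-1/2}$, so that $R_q\le1/n$. Let $e=\pi=1/2$, $Y(0)=0$, and $Y(1)\in\{\pm1\}$ with mean $\pm n^{-1/2}/2$. The two sample laws have bounded Kullback–Leibler divergence. Hence $M_n\ge cn^{-1/2}$.

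*Embedding the hard instances.* Let $\psi(c,j)\in\mathbb R^{G\times h}$ have row $j$ of $H$ as its block $c$ and zeros elsewhere. Let $\psi=0$ at twins. Take $J:\mathbb R^N\to\mathbb B^*$ from (F4), and set

$$\phi=\Lambda J\psi,\qquad \Lambda=8aG^{1/r}.$$

By (11), $f_1=\Lambda\,\psi^\top\theta$, where block $c$ of $\theta$ is

$$\theta_c=\frac{au_c}{\Lambda(1-b^2t_c^2)}\big(\mathbf 1_{k_c}-bt_cH^{-1}\sigma_{(c,\cdot)}\big).$$

Since $\|H^{-1}\sigma_{(c,\cdot)}\|_2=1$ and $b\sqrt h\le1$, we have $\|\theta_c\|_r\le4a/\Lambda$. Thus $\|\theta\|_r\le1/2$, and the functional $Jy\mapsto y^\top\theta$ has norm at most $1/2$.

This functional is defined on a finite-dimensional subspace of $\mathbb B^*$. By Helly's lemma, it is evaluation at some $v\in\mathbb B$ with $\|v\|\le1$. So Assumption 2 holds.

*Their complexity.* Let $n_*$ be the largest number of subjects in a cell. The Chernoff bound above gives $\mathbb En_*\le h$ for large $n$. For a set $I$ of subjects, let $I_c$ be its part in cell $c$. If $q<\infty$, Khintchine's inequality gives

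$$\mathbb E_\varepsilon\Big\|\sum_{i\in I}\varepsilon_i\psi(X_i)\Big\|_q\le\sqrt q\Big(h\sum_c|I_c|^{q/2}\Big)^{1/q}\le\sqrt q\,h^{1/q}n_*^{1/2-1/q}|I|^{1/q}.$$

If $q=\infty$, the left side is at most $\sqrt{2n_*\log(2N)}$. In both cases, for large $n$,

$$(\mathbb ER_q^2)^{1/2}\le C\sqrt{\log n}\;a\,(N/n)^{1/r}h^{1/2-1/r}\le n^{2\gamma}a\kappa^{2/r-1}. \tag{15}$$

*Choice of parameters.* Take $b=n^{-\gamma}\bar\delta$. For honest estimators, take $\kappa=b$ and $a=n^{-2\gamma}\min(1,R\bar\delta^{1-2/r})$. Then (15) is at most $R$, and

$$ab=n^{-3\gamma}\min(\bar\delta,\ R\bar\delta^{2/q}).$$

For general estimators, take $\kappa=\max(a,b)$ and $a=n^{-2\gamma}\min(R^{r/2},R\bar\delta^{1-2/r})$. Both $n^{2\gamma}ab^{2/r-1}$ and $n^{2\gamma}a^{2/r}$ are at most $R$, so (15) is again at most $R$. In this case

$$ab=n^{-3\gamma}\min(\bar\delta R^{r/2},\ R\bar\delta^{2/q}).$$

If $ab\ge n^{\gamma-1/2}$, apply Lemma 6. Otherwise use the parametric bound. Either way the risk is at least $cn^{-\gamma}ab$. Letting $\gamma\downarrow0$, and including the parametric bound, gives both lower bounds.

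Finally,

$$(\alpha+2\beta/q)-(\beta+\alpha r/2)=(1-r/2)(\alpha-2\beta/r),$$

which is nonnegative if $r=2$ or $\beta\le\alpha r/2$. $\square$

*Proof of Theorem 5.* The upper bound is Corollary 2 with $q=2$, since $R_2\le Cn^{-\alpha}$.

For the lower bound, take $\gamma<\alpha$ and

$$a=\tfrac c2(4n^{1+\gamma})^{-\alpha},\qquad b=n^{-\gamma-\beta},\qquad\kappa=\max(a,b).$$

Suppose $ab\ge n^{\gamma-1/2}$. Place the $2N\le4n^{1+\gamma}$ covariate values of the hard instances at the points supplied by the hypothesis. Since $|f_1|\le2a$, every $f_1$ in (11) extends to a member of the unit ball. Lemma 6 gives a lower bound of order $ab$.

In all cases, the two-point argument at a single covariate value gives a lower bound of order $n^{-1/2}$. Letting $\gamma\downarrow0$ completes the proof. $\square$
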